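# Belief Reconstruction for Sequential Multi-class Diagnosis with Arbitrary Observation Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sequential diagnosis among $N+1$ classes requires tracking a posterior belief. Wang (2022) showed that, under exponential tilting, the belief can be recovered from a recursive statistic with the same dimension as the reachable belief space. That dimension is the rank of a parameter matrix, and it equals $N$ for many simple models. We extend this principle to arbitrary observation distributions by measuring the reachable belief space through its metric entropy. We construct a deterministic recursive statistic that reconstructs the belief to accuracy $\varepsilon$ at every stopping time. For every family of distributions, its size is the least possible, up to logarithmic factors in the size and in the accuracy. This remains true in comparison with summaries that may reread the whole history. Dynamic programming on the statistic gives a near-optimal policy. At fixed accuracy, the dimension is polylogarithmic in the number of classes and the horizon for every family with monotone likelihood ratios, even when the rank is $N$. For multivariate normal classes, it is characterized by a local version of the rank.

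## 1. Introduction

A decision maker (DM) who postpones a diagnosis must carry the accumulated evidence into the next period. The posterior probabilities of the classes contain all of that evidence, but they form an unwieldy state when the classes are numerous. Two examples show why a smaller state may suffice.

- **Grading a disease.** A noisy marker tends to rise with severity. The grades are ordered, although their marker distributions need not belong to a small exponential family.
- **Locating a fault.** A leak shifts the readings of the sensors downstream of it. Early data identify a region, and only later data separate neighboring locations. Few features matter at any one time, but the relevant features keep changing.

We ask how small the state can be when no form is imposed on the distributions.

### Relevant Literature

Sequential testing originates with Wald (1945), and Baum and Veeravalli (1994) developed a threshold procedure for several hypotheses. The closest work is Wang (2022). Its main theorem reconstructs the belief exactly from $r$ running averages, where $r$ is the rank of the matrix of tilting parameters. For large $r$, that paper proposes a truncated singular value decomposition. It leaves open how to treat other distributions, how to improve the projection, and which measure of error controls the performance loss.

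Under regularity conditions, exact sufficient statistics of fixed dimension exist only in exponential families (Koopman 1936). Approximately sufficient statistics have been studied for smooth parametric models (Le Cam 1986, Hayashi and Tan 2018) and generalized linear models (Huggins et al. 2017). Projection filters (Brigo et al. 1998) and belief compression (Roy et al. 2005) restrict beliefs to a chosen or learned family.

Hsu et al. (2007) related the difficulty of planning to covering numbers of the reachable belief space. Guarantees of that type, like those for approximate information states (Subramanian et al. 2022), add up one approximation error per period. Boyen and Koller (1998) avoid this accumulation when the hidden state mixes, which a static class does not. Simulation methods for optimal stopping (Chen and Goldberg 2018) reduce computation without compressing the history.

Our construction borrows three ideas. Square-root likelihoods and localization are from Le Cam (1986). Recovering a compressible vector from a random projection builds on Johnson and Lindenstrauss (1984); see Baraniuk and Wakin (2009) and Jalali and Maleki (2016). Accumulating updates in a sketch that is repeatedly decoded resembles the optimization method of Rothchild et al. (2020).

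### Scope and Contributions

We show that whenever the beliefs can be compressed with the whole history in hand, they can also be tracked recursively, with only logarithmic losses (Theorem 1). To our knowledge, this is the first such result without distributional assumptions. We then reformulate the optimality equations on the compressed state and bound the performance loss (Theorem 2). Theorems 3 and 4 evaluate the required size in broad families. Proposition 1 exhibits an exponential gap between our dimension and both the rank and the dimension of any adequate fixed linear projection.

## 2. Sequential Multi-class Diagnosis

The hidden class $s\in\{0,\dots,N\}$ has prior $\theta$. Put $n=N+1\ge2$. Given $s=i$, the observations $Y_1,Y_2,\dots$ are independent with density $f_i$ with respect to a $\sigma$-finite measure $dy$. The observation space and the densities are arbitrary, and the supports may differ.

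A policy chooses a stopping time $\tau\le T$ and a diagnosis $j$. It pays $c_s\tau+a_{sj}$, where all costs are nonnegative. Let $V_0(\theta)$ be the least expected cost, and let $\Pi_t$ be the belief after $t$ observations.

In the exponential tilting model,
$$f_i(y)=f_0(y)\exp\{\beta_{i0}+\beta_i^{\mathsf T}h(y)\}.$$
Theorem 1 of Wang (2022) recovers $\Pi_t$ from a statistic of dimension $r=\operatorname{rank}(\beta_1,\dots,\beta_N)$. The saving can vanish even for scalar data. For example, Laplace densities with distinct centers have $r=N$, because their logarithms have distinct kinks.

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product. Beliefs are compared through
$$d(\pi,\pi')=\Big[1-\Big(\sum_i\sqrt{\pi_i\pi_i'}\Big)^2\Big]^{1/2},$$
the sine of the angle between $\sqrt\pi$ and $\sqrt{\pi'}$. This is a metric, and it dominates the total variation distance. For densities, let
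$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2\,dy,\qquad H(i,j)=H(f_i,f_j).$$
The *diameter* of a set of classes refers to $H$.

Throughout, $0<\varepsilon\le1/2$ and
$$L=\lceil\log_2(nT/\varepsilon)\rceil .$$
The letter $C$ denotes absolute constants, which may change from line to line.

## 3. Belief Reconstruction

Because the DM chooses when to stop, we require accuracy at every stopping time.

**Definition 1.** A *reconstruction* is a sequence of beliefs $\hat\Pi_t$, each a function of $Y_1,\dots,Y_t$. Its *error* under the prior $\theta$ is
$$\sup_{\tau\le T}\big(E_\theta\, d(\Pi_\tau,\hat\Pi_\tau)^2\big)^{1/2},$$
where the supremum is over stopping times.

**Definition 2.** The *belief entropy* $b(\varepsilon)$ is the least integer $b\ge0$ with the following property. Every prior $\theta$ has a *codebook* $\mathcal C(\theta)$ of at most $2^b$ beliefs such that
$$E_\theta\,d(\Pi_\tau,\mathcal C(\theta))^2\le\varepsilon^2\quad\text{for all stopping times }\tau\le T.$$

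Like the rank, the belief entropy measures the reachable belief space and involves no costs. Its definition does not require any way of updating one codeword to the next. Our main result supplies the update. Proofs are in the Appendix.

**Theorem 1.** *Let $f_0,\dots,f_N$ be arbitrary, and put $b=b(\varepsilon/(CL^2))$.*

1. *For every prior there are deterministic maps $\varphi_t,\mathcal T_t$ and an initial state $\xi_0$ such that the reconstruction*
$$\xi_t=\varphi_t(\xi_{t-1},Y_t),\qquad \hat\Pi_t=\mathcal T_t(\xi_t)$$
*has error at most $\varepsilon$. The statistic $\xi_t$ consists of a vector of dimension at most $C(b+L)$ and at most $32L^2$ codeword labels. In total it occupies at most $CL^2(b+1)$ bits.*

2. *Conversely, suppose that for every prior, error $\varepsilon$ is attained from summaries of $B$ bits per period. The summaries may be arbitrary functions of the whole history. Then $B\ge b(\varepsilon)-L$.*

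Part 2 also bounds the dimension of any stable real-valued statistic. Suppose the statistic lies in $[-M,M]^k$, with $M\ge1$, and its reconstruction maps are $M$-Lipschitz from the maximum norm to $d$. Rounding to a grid of mesh $\varepsilon/M$ then gives
$$k\ge \frac{b(2\varepsilon)-L-1}{\log_2(3M^2/\varepsilon)}.$$

### 3.1. The Diagnostic Statistic

Rounding the belief to a codeword after every observation discards evidence that arrives in small increments. Adding up the rounding errors calls for codebooks of accuracy $\varepsilon/T$, which can be far larger (Section 5). We instead accumulate the increments in a projected vector. The codeword is used only to evaluate the next increment.

Time is divided into *epochs*. An epoch of length $m$ starts from a belief $q$ whose support $S$ has squared diameter at most $2/m$. Put
$$g=\frac1{|S|}\sum_{i\in S}f_i,\qquad z_i(y)=\sqrt{f_i(y)/g(y)}-1,$$
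with $z_i(y)=0$ if $i\notin S$ or $g(y)=0$. In square-root form, Bayes' rule reads
$$\Psi_0=\sqrt q,\qquad \Psi_l=\Psi_{l-1}+\Psi_{l-1}\circ z(Y_l).$$

Let $\mathcal U$ be the union of the lines $\mathbb R\sqrt\pi$ over $\pi\in\mathcal C(q)$. For a suitable $k\times n$ matrix $A$, the DM starts from $x_0=A\sqrt q$ and computes
$$v_l\in\arg\min_{v\in\mathcal U}|Av-x_l|,\qquad x_{l+1}=\operatorname{round}\big(x_l+A(v_l\circ z(Y_{l+1}))\big).\tag{1}$$
Here "round" is a fine floating-point rounding. The reconstructed belief is a codeword whose line contains $v_l$.

When the epoch ends, the label of this codeword is stored, and the codeword becomes the next prior. After every $32L$ epochs, the support is reduced and the epoch length is doubled.

### 3.2. Reformulating the Optimality Equations

Write $\hat\pi=\mathcal T_t(\xi)$. Define $J_T(\xi)=\min_j\sum_i\hat\pi_ia_{ij}$ and, for $t<T$,
$$J_t(\xi)=\min\Big\{\min_j\sum_i\hat\pi_ia_{ij},\ \sum_i\hat\pi_i\Big[c_i+\int J_{t+1}(\varphi_{t+1}(\xi,y))f_i(y)\,dy\Big]\Big\}.\tag{2}$$

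**Theorem 2.** *Let $\Lambda=\max_{i,j}a_{ij}+T\max_ic_i$, and use the statistic of Theorem 1. Both $J_0(\xi_0)$ and the true expected cost of the policy that attains the minima in (2) are within $C\Lambda L\varepsilon$ of $V_0(\theta)$.*

*If $a_{ij}\le1$ and $c_i=c\in(0,1]$, solving (2) with horizon $\min\{T,\lceil2/c\rceil\lceil\log_2(1/\varepsilon)\rceil\}$ loses at most $CL^2\varepsilon$.*

The policy uses $\xi_t$ alone, both to stop and to diagnose.

## 4. Structural Results

### 4.1. Sources of Sparsity

Low rank is one of several reasons for a small belief entropy.

**Theorem 3.**

1. *(Exponential tilting.) If the model has rank $r$, then $b(\varepsilon)\le C(r+1)L$.*
2. *(Metric dimension.) Let $\kappa\ge1$ and $p>0$. Suppose that, for all $0<\rho'\le\rho$, every $H$-ball of radius $\rho$ contains at most $(\kappa\rho/\rho')^p$ classes at mutual distances above $\rho'$. Then $b(\varepsilon)\le CL(16\kappa L/\varepsilon)^p$.*
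3. *(Monotone likelihood ratios.) Suppose that the observations are real and that $f_i(y)f_j(y')\ge f_i(y')f_j(y)$ whenever $i<j$ and $y<y'$. Then $b(\varepsilon)\le CL^3/\varepsilon^2$.*

Part 1 recovers the dimension in Wang's theorem up to a logarithmic factor. Part 2 covers any $p$-parameter family in which $H$ is comparable to the distance between parameters. Part 3 requires no smoothness or parametric form. It includes the Laplace example and all other log-concave location families.

### 4.2. Multivariate Normal Classes

Let $f_i=N(\mu_i,I)$ with $|\mu_i-\mu_j|\le1$, so that single observations are noisy. Any common nonsingular covariance can be brought to this form by whitening.

The *local rank* $w(\delta)$ is the least $k$ with the following property. For every class $c$ and every integer $1\le t\le T$, the means within $t^{-1/2}$ of $\mu_c$ lie within $\delta t^{-1/2}$ of an affine subspace through $\mu_c$ of dimension at most $k$. Thus $w(0)=r$.

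**Theorem 4.** *For these classes,*
$$w(C\varepsilon)-\log_2(20/\varepsilon)\ \le\ b(\varepsilon)\ \le\ CL\big[w(\varepsilon/(CL))+1\big].$$

The relevant approximation error is therefore the residual within each neighborhood of classes, relative to the radius of that neighborhood. Different neighborhoods may use different subspaces.

## 5. Comparison with a Fixed Projection

Consider a stylized fault-location problem with $N$ odd and
$$\mu_i=N^{-1/2}(e_1+\dots+e_i),\qquad i=0,\dots,N.$$
Take a uniform prior, $T=32N$, zero-one termination costs, and no delay cost. The rank is $N$.

**Proposition 1.** *In this problem:*

1. *The optimal error rate is below $0.04$. The policy of Theorem 2 attains an error rate below $0.05$ with $(\log N)^{O(1)}$ bits.*
2. *Every policy that observes only a fixed linear projection of rank at most $n/64$ has error rate at least $0.3$.*
3. *For fixed $\varepsilon$ and large $N$, $b(\varepsilon/T)\ge N/2$.*

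Part 3 shows why it matters that Theorem 1 loses only logarithmic factors in accuracy.

## 6. Summary and Discussion

Under exponential tilting, the diagnostic statistic has the dimension of the reachable belief space. We have shown that the corresponding statement for metric entropy holds for all observation distributions, up to logarithmic factors, and that the statistic supports a near-optimal dynamic program.

The reconstruction is approximate, and the constants are large. When the rank is small, Wang's exact statistic remains preferable. Our statistic is designed for a given prior, and its optimality is measured against the worst prior for the given densities. We bound the data-dependent state, but not the effort needed to build, store, or search the codebooks. Efficient codebooks, a version that is optimal prior by prior, and classes that change over time are natural next questions.

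# Appendix

## EC.1. Preliminaries

Let $\pi|_S$ denote $\pi$ conditioned on $S$. The definition of $d$ gives
$$d(\pi,\pi')^2\le|\sqrt\pi-\sqrt{\pi'}|^2\le2d(\pi,\pi')^2,\qquad d(\pi,\pi|_S)^2=1-\pi(S).$$
If $\Psi=|\Psi|\sqrt\Pi$, then
$$\operatorname{dist}(\Psi,\mathbb R\sqrt\pi)=|\Psi|\,d(\Pi,\pi).\tag{3}$$

For a bounded stopping time $\tau$ and functions $\Phi_t(y_1,\dots,y_t)$, put
$$\|\Phi\|_\tau^2=\sum_t\int1\{\tau=t\}\,|\Phi_t|^2\,dy_1\cdots dy_t .$$
Let $\Phi^\theta_t$ have coordinates $(\theta_i\prod_{l\le t}f_i(y_l))^{1/2}$. Since $|\Phi_t^\theta|^2$ is the density of the data, (3) gives
$$E_\theta\,d(\Pi_\tau,\hat\Pi_\tau)^2=\big\|\operatorname{dist}\big(\Phi^\theta,\mathbb R\sqrt{\hat\Pi}\big)\big\|_\tau^2.\tag{4}$$

Define
$$K(i,j)=-\log\int\sqrt{f_if_j}\,dy\ \ge\ H^2(i,j)/2,\qquad S_t(c)=\{j:K(c,j)\le4L/t\}.$$
The set $S_t(c)$ has squared diameter at most $32L/t$.

**Lemma 1 (Localization).** *Let $t\ge1$, and let $c$ be either a most probable class at time $t$ or the true class. For every prior,*
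$$E_\theta[1-\Pi_t(S_t(c))]\le\varepsilon^2/(32T^2).$$

*Proof.* Call $(i,j)$ far if $K(i,j)>4L/t$. If $c$ is most probable, then $\Pi_{jt}\le\sqrt{\Pi_{ct}\Pi_{jt}}$. If $c=s$, the expectation equals $\sum_{\rm far}E_\theta\Pi_{it}\Pi_{jt}$. In both cases it is at most
$$\sum_{\rm far}E_\theta\sqrt{\Pi_{it}\Pi_{jt}}=\sum_{\rm far}\sqrt{\theta_i\theta_j}\,e^{-tK(i,j)}\le ne^{-4L}\le\frac{\varepsilon^2}{32T^2}.\qquad\square$$

**Lemma 2 (Restarting).** *Suppose a reconstruction over $u$ periods has error at most $\varepsilon_1$ under $\theta$, and its last output $q$ takes finitely many values. Suppose that for each value $q$, a second reconstruction has error at most $\varepsilon_2$ under the prior $q$. Running the second after the first gives error at most $\varepsilon_1+\varepsilon_2$.*

*Proof.* Write $\Phi^\theta_u=a\sqrt q+R$ with $R\perp\sqrt q$. For $t>u$,
$$\Phi_t^\theta=a\,\Phi^q_{t-u}+R_t,\qquad (R_t)_i=R_i\prod_{l=u+1}^t\sqrt{f_i(y_l)},$$
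where $\Phi^q$ is evaluated at the later observations. The distance in (4) is therefore at most $\alpha_t+\alpha'_t$, defined as follows.

- For $t\le u$, $\alpha_t$ is that distance and $\alpha'_t=0$.
- For $t>u$, $\alpha_t=|R_t|$ and $\alpha'_t=a\operatorname{dist}(\Phi^q_{t-u},\mathbb R\sqrt{\hat\Pi_t})$.

Integrating out the later observations class by class gives $\|\alpha\|_\tau=\|\alpha\|_{\tau\wedge u}\le\varepsilon_1$. For fixed $y_1,\dots,y_u$ with $\tau>u$, the time $\tau-u$ is a stopping time of the later observations. Hence $\|\alpha'\|_\tau^2\le\varepsilon_2^2\int a^2\le\varepsilon_2^2$. $\square$

## EC.2. Proof of Theorem 1

The main step is the analysis of one epoch.

**Lemma 3.** *Let $0<\delta\le1/2$ and $m\le T$. Let $q$ have support $S$ of squared diameter at most $2/m$. There are a matrix $A$ with $k\le C(b(\delta)+\log(T/\delta))$ rows and a rounding map such that:*

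- *recursion (1) has error at most $C_1\delta$ over $m$ periods under the prior $q$, for an absolute constant $C_1\ge1$;*
- *its outputs are supported on $S$;*
- *$x_l$ occupies at most $Ck\log(nT/\delta)$ bits.*

*Proof.* We may assume that all codewords are supported on $S$. Indeed, conditioning a codeword on $S$ does not increase its distance to a belief supported on $S$, and a codeword with no mass on $S$ can be replaced by $q$. The output at time $0$ is taken to be $q$.

Let $G$ be the law of independent observations with density $g$. By convexity of $H^2$, we have $H^2(f_i,g)\le2/m$ for $i\in S$. Thus, with $\bar z=E_Gz(Y)$,
$$E_Gz_i^2\le2/m,\qquad|\bar z_i|=\tfrac12E_Gz_i^2\le1/m.$$
Under the prior $q$, the first $l$ observations have density $|\Psi_l|^2\le n^l$ with respect to $G$, and $\Psi_l=|\Psi_l|\sqrt{\Pi_l}$. Put $\gamma_l=\operatorname{dist}(\Psi_l,\mathcal U)$. By (3) and Definition 2,
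$$E_G\gamma_\tau^2\le\delta^2\quad\text{for every stopping time }\tau\le m.\tag{5}$$

*Step 1: The matrix.* Call time $l$ *good* if, for every $\pi\in\mathcal C(q)$ and every $u\in\operatorname{span}(\sqrt\pi,\Psi_l)$,
$$\frac{|u|}2\le|Au|\le2|u|,\qquad\int|A(u\circ z(y))|^2g(y)\,dy\le\frac{8|u|^2}m,\qquad|A(u\circ\bar z)|\le\frac{2|u|}m.\tag{6}$$
These subspaces involve only the codebook and the exact process $\Psi$. In particular, they do not depend on $A$.

Draw the entries of $A$ independently from $N(0,1/k)$, with $k\ge32$. Fix the data and one such subspace. The singular values of a $k\times2$ matrix with these entries lie within $\sqrt{2/k}+\lambda$ of $1$, except with probability $2e^{-k\lambda^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Taking $\lambda=1/4$, the first condition in (6) fails with probability at most $2e^{-k/32}$.

For a fixed unit vector $u$, the integral in (6) equals $\operatorname{tr}(A\Sigma A^{\mathsf T})$, where $\Sigma$ is positive semidefinite with trace at most $2/m$. This is $\operatorname{tr}\Sigma$ times a convex combination $W$ of $\chi_k^2/k$ variables. Jensen's inequality gives $Ee^{kW/4}\le2^{k/2}$, so
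$$\Pr(W>2)\le(2/e)^{k/2}\le e^{-k/32}.$$
Outside this event the integral is at most $4/m$. In the same way, $|A(u\circ\bar z)|^2\le2/m^2$ except with probability $e^{-k/32}$. Applying both bounds to an orthonormal basis of the subspace and using the Cauchy–Schwarz inequality gives the last two conditions in (6).

For fixed data, the probability that some $l\le m$ is not good is thus at most $6(m+1)2^{b(\delta)}e^{-k/32}$. This is at most $\delta^2$ for some $k$ within the stated bound. By Fubini's theorem, we can fix a deterministic $A$ such that
$$\Pr\nolimits_q(\text{some }l\le m\text{ is not good})\le\delta^2.\tag{7}$$

*Step 2: The rounding.* Put $\eta=\delta/T$. The rounding map first projects onto the ball of radius $2n^{T/2}$. It then moves the resulting point $x$ by at most $\eta(1+|x|)$ to a point of a fixed finite set. This needs at most $(5/\eta)^k$ points for the unit ball and for each of at most $T\log_2n+2$ dyadic shells. The bit count follows.

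*Step 3: The decoding error.* Put $\Delta_l=x_l-A\Psi_l$ and $e_l=v_l-\Psi_l$. Let $v^*$ be a point of $\mathcal U$ nearest to $\Psi_l$. At a good time,
$$\tfrac12|e_l|\le|Ae_l|\le|Av_l-x_l|+|\Delta_l|\le|Av^*-x_l|+|\Delta_l|\le2\gamma_l+2|\Delta_l|.$$
Hence
$$|e_l|\le4(\gamma_l+|\Delta_l|).\tag{8}$$

*Step 4: Propagation.* Before rounding, the new discrepancy is
$$\Delta'_{l+1}=\Delta_l+A(e_l\circ z(Y_{l+1})).$$
Let $\mathscr F_l$ be the history. The vector $e_l$ is $\mathscr F_l$-measurable and lies in one of the subspaces in (6). If $l$ is good, then (6) and (8) give
$$E_G[|\Delta'_{l+1}|^2\mid\mathscr F_l]\le|\Delta_l|^2+\frac{4|\Delta_l||e_l|+8|e_l|^2}m\le\Big(1+\frac Cm\Big)|\Delta_l|^2+\frac Cm\gamma_l^2.$$

If $l+1$ is good, then $A\Psi_{l+1}$ lies in the ball of Step 2. Projection onto that ball cannot increase the distance to this point, so
$$|\Delta_{l+1}|\le(1+\eta)|\Delta'_{l+1}|+\eta(1+2|\Psi_{l+1}|).$$

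Let $Z_l=|\Delta_l|^2\,1\{0,\dots,l\text{ are all good}\}$. We square the last inequality using $(a+a')^2\le(1+1/m)a^2+(1+m)a'^2$. Since $\eta\le\delta/m$ and $|\Psi_l|^2$ is a $G$-martingale with mean one,
$$E_G[Z_{l+1}\mid\mathscr F_l]\le\Big(1+\frac Cm\Big)Z_l+\frac Cm\zeta_l,\qquad\zeta_l=\gamma_l^2+\delta^2(1+|\Psi_l|^2).$$
It follows that
$$(1+C/m)^{-l}Z_l-\frac Cm\sum_{j<l}\zeta_j$$
is a supermartingale starting at zero. By (5), $E_G\zeta_j\le3\delta^2$. Optional stopping therefore gives $E_GZ_\tau\le C\delta^2$ for every $\tau\le m$.

Finally, (3) gives $|\Psi_\tau|\,d(\Pi_\tau,\hat\Pi_\tau)\le|e_\tau|$. Combining (5), (7), and (8),
$$E_q\,d(\Pi_\tau,\hat\Pi_\tau)^2\le32\,(E_G\gamma_\tau^2+E_GZ_\tau)+\delta^2\le C_1^2\delta^2.\qquad\square$$

*Proof of Theorem 1.* Put $\delta=\varepsilon/(128C_1L^2)$. Phase $p=0,1,\dots$ consists of $32L$ epochs of length $m=2^p$. It starts from a belief $q$ whose support has squared diameter at most $2/m$. This holds for $p=0$ and $q=\theta$, because $H^2\le2$. Every phase that starts before $T$ has $m\le T$, so there are at most $\min\{L,T\}$ such phases.

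Supports do not grow within a phase. By Lemmas 2 and 3, its epochs together have error at most $32LC_1\delta$ under the prior $q$.

Let $\mathcal S$ be the compact set of beliefs whose supports have squared diameter at most $1/m$. We replace the last output $q'$ of the phase by a nearest point $q''\in\mathcal S$, which is a valid start for the next phase. If $\Pi$ is the exact belief at the end of the phase under the prior $q$, then
$$d(\Pi,q'')\le2d(\Pi,q')+d(\Pi,\mathcal S).$$
Lemma 1 with $t=32Lm$ gives $E_q\,d(\Pi,\mathcal S)^2\le\varepsilon^2/(32T^2)$. The whole phase thus has error at most $64LC_1\delta+\varepsilon/(5T)$ under its own starting prior.

Applying Lemma 2 across phases bounds the total error by $64L^2C_1\delta+\varepsilon/5\le\varepsilon$.

The stored labels determine the current prior, codebook, and matrix. There are at most $32L^2$ labels, each of $b(\delta)$ bits. The vector has dimension at most $C(b(\delta)+L)$ and occupies at most $C(b(\delta)+L)L$ bits. This proves part 1. For later use, the construction also gives $\hat\Pi_0=\theta$ and
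$$\operatorname{diam}^2(\operatorname{supp}\hat\Pi_t)\le128L/t\qquad(t\ge1).\tag{9}$$

For part 2, collect all possible reconstructed beliefs at times $0,\dots,T$. They form a codebook of size at most $(T+1)2^B\le2^{B+L}$. $\square$

## EC.3. Proof of Theorem 2

Write $f_\pi=\sum_i\pi_if_i$. The next lemma is a strong data processing inequality of the type in Ordentlich and Polyanskiy (2022).

**Lemma 4.** *If the union of the supports of $\pi$ and $\pi'$ has diameter at most $\rho$, then $H^2(f_\pi,f_{\pi'})\le8\rho^2d(\pi,\pi')^2$.*

*Proof.* Let $Q(f,g)=\int(f-g)^2/(f+g)$, so that $H^2\le Q\le2H^2$. Choose weights $\omega_{ij}\ge0$ with row sums $(\pi_i-\pi'_i)_+$ and column sums $(\pi'_j-\pi_j)_+$. Put $u_i=|\pi_i-\pi_i'|/(\pi_i+\pi_i')$. Then
$$f_\pi-f_{\pi'}=\sum\omega_{ij}(f_i-f_j),\qquad\sum\omega_{ij}\frac{f_i+f_j}{u_i+u_j}\le f_\pi+f_{\pi'}.$$
The Cauchy–Schwarz inequality gives
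$$Q(f_\pi,f_{\pi'})\le\sum\omega_{ij}(u_i+u_j)Q(f_i,f_j)\le2\rho^2\sum_i\frac{(\pi_i-\pi_i')^2}{\pi_i+\pi_i'}\le8\rho^2d(\pi,\pi')^2.\qquad\square$$

*Proof of Theorem 2.* Let $P$ be the true law of the observations. Let $\hat P$ be the law under which $Y_{t+1}$ has conditional density $f_{\hat\Pi_t}$. We first show that these laws are close.

Put $d_t=d(\Pi_t,\hat\Pi_t)$ and $H_t=H(f_{\Pi_t},f_{\hat\Pi_t})$, so that $H_0=0$. For $t\ge1$, let $\Pi_t'=\Pi_t|_{S_t(c)}$ with $c$ most probable, and put $\eta_t=d(\Pi_t,\Pi_t')$.

Let $\sigma$ be the first $t\ge1$ with $d_t+\eta_t\ge1$, or $T$ if there is none. Apply Theorem 1 at the first time that $d_t\ge1/2$, and apply Lemma 1 to $\eta_t$. This gives $P(\sigma<T)\le C\varepsilon^2$.

For $1\le t<\sigma$, we have $d(\Pi_t',\hat\Pi_t)<1$, so the supports of these two beliefs intersect. By (9), their union has squared diameter at most $CL/t$. Lemma 4 and the triangle inequality yield
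$$H_t^2\le C\eta_t^2+\frac{CL}t(d_t^2+\eta_t^2).$$
Summing over $t$,
$$D:=\sum_tE[H_t^2;\,t<\sigma]\le CL^2\varepsilon^2.$$

We now use a Hellinger-process argument (compare Jacod and Shiryaev 2003, Chapter V). Let $R_t=U_1\cdots U_t$, where
$$U_{t+1}=\big(f_{\hat\Pi_t}(Y_{t+1})/f_{\Pi_t}(Y_{t+1})\big)^{1/2}.$$
Under $P$,
$$E[1-U_{t+1}\mid\mathscr F_t]=H_t^2/2,\qquad E[(1-U_{t+1})^2\mid\mathscr F_t]\le H_t^2.$$
Let $\sigma'$ be the minimum of $\sigma$ and the first time that $R_t\ge2$. Splitting $R$ into its martingale and drift parts gives $E|R_{\sigma'}-1|\le2\sqrt D+D$. On $\{\sigma=T\}$ we have $\min\{1,|R_T-1|\}\le|R_{\sigma'}-1|$. Therefore
$$\mathrm{TV}(P,\hat P)=E(1-R_T^2)_+\le4\sqrt D+2D+P(\sigma<T).$$
Since $\mathrm{TV}\le1$, this implies $\mathrm{TV}(P,\hat P)\le CL\varepsilon$.

A policy $(\tau,j)$ has true cost
$$E\Big[\sum_{t<\tau}\sum_i\Pi_{it}c_i+\sum_i\Pi_{i\tau}a_{ij}\Big].$$
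Replacing $\Pi$ by $\hat\Pi$ changes this by at most $\Lambda\varepsilon$. Then replacing $P$ by $\hat P$ changes it by at most $C\Lambda L\varepsilon$. Under $\hat P$, the conditional law of $\xi_{t+1}$ given the history depends only on $\xi_t$. Hence (2) minimizes the modified cost over all policies, and the first claim follows.

For the second claim, note that an optimal policy always has remaining expected delay cost at most $1$. It therefore continues for more than another $\lceil2/c\rceil$ periods with conditional probability at most $1/2$. The stated truncation thus costs at most $\varepsilon$, and it makes $\Lambda\le1+3L$. $\square$

## EC.4. Proof of Theorem 3

**Lemma 5.** *Consider beliefs with a common support whose logarithms lie in an affine space of dimension $D\ge1$. For $0<\eta\le1/2$, they have an $\eta$-net in the metric $d$ of size at most $2^{CD\log(n/\eta)}$.*

*Proof.* Put $\lambda=\eta^2/8$. Compare each $\log\pi_i$ with the thresholds $-j\lambda$, for $0\le j\le\lceil\log(n/\lambda)/\lambda\rceil$. If two beliefs give the same comparisons, then in each coordinate they are either both at most $\lambda/n$ or within a factor $e^\lambda$. Hence
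$$d(\pi,\pi')^2\le\sum_i|\pi_i-\pi_i'|\le3\lambda\le\eta^2.$$
A collection of $M$ affine functions on $\mathbb R^D$ has at most $(2M+1)^D$ sign patterns. Choosing one belief for each pattern proves the lemma. $\square$

*Part 1.* On the support of $\theta$, the vectors $\log\Pi_t$ lie in one affine space of dimension at most $r+2$. The two extra directions account for $t$ and for the normalization. Lemma 5 applies.

*Parts 2 and 3.* Put $\delta=\varepsilon/(4\sqrt L)$. Suppose that for each power of two $u\le T$, the classes can be divided into groups with two properties:

- each class $i$ satisfies $H^2(i,\hat\imath)\le\delta^2/u$, where $\hat\imath$ is the representative of its group;
- each $S_u(c)$ meets at most $M$ groups.

We claim that $b(\varepsilon)\le CLM$.

For a given $u$, define $\Phi^*$ as $\Phi^\theta$ with each $f_i$ replaced by $f_{\hat\imath}$. Squared Hellinger distance is subadditive over independent observations and cannot increase when the data are stopped. Thus
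$$\|\Phi^\theta-\Phi^*\|^2_{\tau\wedge2u}\le2\delta^2.$$

For $u\le t<2u$, restrict $\Phi^*_t$ to $S_t(c)$, with $c$ most probable. There are at most $L$ values of $u$. By Lemma 1 summed over $t$, these restricted vectors differ from $\Phi^\theta$ by at most $\delta\sqrt{2L}+\varepsilon/4$ in the norm $\|\cdot\|_\tau$. At time $0$ we use $\sqrt\theta$ itself.

Each restricted vector is nonnegative and lies in a subspace of dimension at most $M$ determined by $(t,c)$. The nonnegative unit vectors in that subspace have a $\delta$-net of size at most $(3/\delta)^M$. Squaring the coordinates of the net points and adding $\theta$ gives a codebook of size at most $1+nT(3/\delta)^M$. By (4), its error is at most $\delta\sqrt{2L}+\varepsilon/4+\delta\le\varepsilon$. This proves the claim.

For part 2, take as representatives a maximal set of classes at mutual distances above $\delta/\sqrt u$. The representatives used by $S_u(c)$ lie within $4\sqrt{L/u}$ of $c$. Hence $M\le(16\kappa L/\varepsilon)^p$.

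For part 3, put
$$m_{ij}(y,y')=\sqrt{f_i(y)f_j(y')}-\sqrt{f_i(y')f_j(y)}.$$
For $i\le j\le l$, the basic composition formula (Karlin 1968) gives
$$e^{-K(i,j)-K(j,l)}-e^{-K(i,l)}=\iint_{y<y'}m_{ij}\,m_{jl}\,dy\,dy'\ge0.$$
Thus $K(i,l)\ge K(i,j)+K(j,l)$.

Scan the classes in order. Start a new group whenever the value of $K$ from the first member of the current group exceeds $\delta^2/(2u)$, and use first members as representatives. By superadditivity, $S_u(c)$ meets at most $16L/\delta^2+3\le CL^2/\varepsilon^2$ groups. $\square$

## EC.5. Proof of Theorem 4

*Upper bound.* Here $K(i,j)=|\mu_i-\mu_j|^2/8$. Apply the definition of $w(\delta)$ with the integer $\max\{1,\lfloor t/(32L)\rfloor\}$, recalling that all distances between means are at most one. It shows that the vectors $\mu_i-\mu_s$, $i\in S_t(s)$, lie within $8\delta\sqrt{L/t}$ of a subspace of dimension at most $w(\delta)$ determined by $(s,t)$.

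With $W_t=\sum_{l\le t}(Y_l-\mu_s)$,
$$\log\Pi_{it}=\log\theta_i-\tfrac t2|\mu_i-\mu_s|^2+\langle\mu_i-\mu_s,W_t\rangle+\text{a term not depending on }i.$$
Given $s$, the component of $\mu_i-\mu_s$ orthogonal to the subspace contributes to the inner product a centered normal variable of variance at most $64L\delta^2$. With probability at least $1-\varepsilon^2/16$, all of these contributions, over all $i\in S_t(s)$ and $t\le T$, are at most $C\delta L$ in absolute value.

Take $\delta=\varepsilon/(CL)$ with $C$ large. On this event, $\Pi_t|_{S_t(s)}$ is within $\varepsilon/4$ of a belief whose logarithm lies in an affine space of dimension at most $w(\delta)+1$ determined by $(s,t)$.

For each $(s,t)$, take an $\varepsilon/4$-net from Lemma 5. Let the codebook be the union of these nets together with $\theta$. Lemma 1, summed over $t$, bounds the error of conditioning on $S_t(s)$ by $\varepsilon/4$. The four errors add to at most $\varepsilon$, and the size bound follows.

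*Lower bound.* Put $\delta=36\cdot2^8\varepsilon$ and $m=w(\delta)$, and assume $m\ge1$. For some $(c,t)$, no subspace of dimension below $m$ satisfies the definition of $w(\delta)$. We can therefore choose classes $i_1,\dots,i_m$ greedily so that the vectors $u_j=\sqrt t(\mu_{i_j}-\mu_c)$ satisfy
$$|u_j|\le1,\qquad\operatorname{dist}(u_j,\operatorname{span}(u_1,\dots,u_{j-1}))>\delta.$$

Take the uniform prior on these classes, and use $f_c$ as the reference density. Under the reference law, the square-root likelihood vector at time $t$ has coordinates
$$\Psi_j=e^{X_j/2}/\sqrt m,\qquad X_j=\langle u_j,Z\rangle-|u_j|^2/2,$$
where $Z$ is standard normal. Let $\mathcal U$ be the union of the lines of a codebook of size at most $2^{b(\varepsilon)}$. As in (5), $E\operatorname{dist}(\Psi,\mathcal U)^2\le\varepsilon^2$. Also $E|\Psi|^2=1$ and $\Pr(X_j<-3)\le1/16$. By Markov's inequality, with probability at least $1/4$,
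$$\operatorname{dist}(\Psi,\mathcal U)\le2\varepsilon,\qquad|\Psi|\le2,\qquad\#\{j:X_j<-3\}\le m/4.$$

On this event, $\Psi$ is within $3\varepsilon$ of one of at most $2^{b(\varepsilon)}\cdot5/\varepsilon$ fixed points $v$ on the lines. For that $v$, at least $m/4$ indices satisfy both $X_j\ge-3$ and $|e^{X_j/2}-\sqrt m\,v_j|\le5\varepsilon$. These two conditions confine $X_j$ to a fixed interval of length at most $90\varepsilon$.

Given $X_1,\dots,X_{j-1}$, the variable $X_j$ is normal with standard deviation above $\delta$. It falls in that interval with conditional probability at most $36\varepsilon/\delta=2^{-8}$. For each $v$, a union bound over index sets gives probability at most $2^m2^{-2m}=2^{-m}$. Therefore
$$1/4\le2^{b(\varepsilon)}(5/\varepsilon)\,2^{-m}.\qquad\square$$

## EC.6. Proof of Proposition 1

*Part 1.* We have $TK(i,j)=4|i-j|$. The maximum likelihood diagnosis at time $T$ therefore errs with probability at most $2\sum_{j\ge1}e^{-4j}<0.04$.

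The means within $t^{-1/2}$ of $\mu_c$ are those with $|i-c|\le N/t$. Starting from $c$, keep every $(\lfloor\delta^2N/t\rfloor+1)$-th index in each direction. Every mean in the ball is within $\delta t^{-1/2}$ of a kept mean, so $w(\delta)\le2/\delta^2$. Now apply Theorems 4, 1, and 2 with $\Lambda=1$ and $\varepsilon$ a sufficiently small multiple of $1/\log n$.

*Part 2.* We may assume that the projection $\mathsf P$ is orthogonal. Let its rank be $k$. Tell the DM which pair $\{2j,2j+1\}$ contains $s$, which can only lower the error rate.

The two laws of the projected data are then normal with Mahalanobis distance $D_j=\sqrt{32}\,|\mathsf Pe_{2j+1}|$. The probability of a correct diagnosis is at most $1/2+D_j/5$. Since $\sum_i|\mathsf Pe_i|^2=k$, the average of $D_j$ over the $n/2$ pairs is at most $8\sqrt{k/n}\le1$. The error rate is thus at least $0.3$.

*Part 3.* Suppose that all means lie within $1/(4\sqrt N)$ of an affine subspace of dimension $k$. Then each $e_i$ lies within $1/2$ of the parallel linear subspace. Summing squared distances gives $N-k\le N/4$. Hence $w(1/(4\sqrt N))\ge3N/4$, and the lower bound of Theorem 4 completes the proof. $\square$
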